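\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\Dim}{\mathrm{Dim}}
\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bm}{\mathbf{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

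\begin{document}

\title{\bf A Resonance Formula for Divergence\\ and Finite-State Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $\alpha$ and $\beta$ are positive probability measures on finite alphabets, then an information-lossless finite-state transducer can rewrite an $\alpha$-random sequence so as to remove part of its Kullback-Leibler divergence from $\beta$. Let $\CN(\epsilon)$ be the least number of states that leaves at most $\epsilon$ bits of divergence per input letter, and let $\CM(\epsilon)$ be the least real $t\geq1$ for which
\[
\Big|1-\sum_a\alpha(a)e^{2\pi it\log\alpha(a)}\Big|+\Big|1-\sum_b\beta(b)e^{2\pi it\log\beta(b)}\Big|\leq\epsilon t^2 .
\]
Up to powers of $\log(1/\epsilon)$ in the values and the arguments of these functions, we prove that $\CN\leq\CM$ for every pair $(\alpha,\beta)$, and that the {\it resonance formula} $\CN=\CM$ holds whenever one of the two measures is arithmetic, that is, has commensurable log-probabilities. The other measure need only be positive. This determines, to within logarithms, the state complexity of distribution matching for every memoryless target, and of coding with integer letter costs for every memoryless source. For all pairs, $N$ states reduce the divergence to $O(N^{-2}\log^6N)$, and the exponent $2$ is optimal in the worst case. For almost every pair, where neither measure is arithmetic, we confine the exponent to an explicit interval in $(2,4)$ without determining it.
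\end{abstract}

\section{Introduction}\label{se:1}

The constructive Billingsley dimensions $\dim^\beta(S)$ and $\Dim^\beta(S)$ measure the algorithmic information that a sequence $S$ carries per unit of cost, when each letter $b$ costs $\log(1/\beta(b))$ bits. For a computable, positive probability measure $\beta$, Lutz and Mayordomo \cite{LM} proved that
\begin{equation}\label{eq:char}
\dim^\beta(S)=\liminf_{w\to S}\frac{\K(w)}{\I_\beta(w)},\qquad
\Dim^\beta(S)=\limsup_{w\to S}\frac{\K(w)}{\I_\beta(w)} .
\end{equation}
Here $w$ runs through the prefixes of $S$, $\K(w)$ is its Kolmogorov complexity, and $\I_\beta(w)$ is its total cost. Lutz \cite{Lutz} turned these dimensions into a comparison of two measures. If $\alpha$ is also computable and positive, and $R$ is $\alpha$-random, then both $\beta$-dimensions of $R$ equal $\CH(\alpha)/(\CH(\alpha)+\D(\alpha\|\beta))$, where $\CH$ is entropy and $\D$ is Kullback-Leibler divergence. He also proved a finite-state version of this {\it divergence formula}, by way of compressors with arbitrarily many states.

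The divergence formula charges $R$ for being spelled with the wrong letters. We ask how much of this charge survives when a machine of a given size may respell $R$ first. Let $C$ be a strongly connected, information-lossless finite-state transducer from the alphabet of $\alpha$ to the alphabet of $\beta$. The formula then becomes
\begin{equation}\label{eq:div}
\dim^\beta(C(R))=\Dim^\beta(C(R))=\frac{\CH(\alpha)}{\CH(\alpha)+\D_C(\alpha\|\beta)},
\end{equation}
where $\D_C(\alpha\|\beta)$ is the mean excess of $\I_\beta(C(w))$ over $\I_\alpha(w)$ per input letter. For the identity transducer this is $\D(\alpha\|\beta)$. Let $\D_N=\D_N(\alpha\|\beta)$ be the least value attainable with $N$ states, and let $\CN(\epsilon)$ be the least $N$ with $\D_N\leq\epsilon$. Shannon's theorem on noiseless channels \cite{Shannon} implies that $\D_N\to0$. Our subject is the rate.

Two cases are classical. When $\alpha$ is uniform, $C$ is a {\it distribution matcher}, which reversibly turns fair digits into an imitation of $\beta$. The bounds known to us for matchers are in terms of block length \cite{AB,SG,Kramer}. When $\beta$ is uniform, $C$ is a compressor, and $\D_N$ is the redundancy that separates $N$ states from the infimum in the compression characterizations of \cite{DLLM,Lutz}. The best proven general bound that we know here is $O(1/N)$, for asymmetric numeral systems and their relatives \cite{Kos,YI}. Duda \cite{Duda} conjectured the order $N^{-2}$ for his tabled codes. Kosolobov \cite{Kos} refuted a form of that conjecture, using alphabets that grow with $N$.

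The rate turns out to depend on the frequencies at which the two measures nearly resonate. Let
\[
\phi_\alpha(t)=\sum_a\alpha(a)e^{2\pi it\I_\alpha(a)},\qquad d(t)=|1-\phi_\alpha(t)|+|1-\phi_\beta(t)|,
\]
and let $\CM(\epsilon)$ be the least real $t\geq1$ with $d(t)\leq\epsilon t^2$. Write $L=\log(1/\epsilon)$. Our first main theorem gives, for all positive $\alpha$ and $\beta$, a constant $c$ such that
\begin{equation}\label{eq:upper}
\CN(c\epsilon)\leq cL^3\CM(\epsilon)
\end{equation}
for all small $\epsilon$.

Call a measure {\it arithmetic} if its letter costs are integer multiples of one real number. Uniform measures are arithmetic, as are the capacity-achieving measures of noiseless channels with integer letter costs. Our second main theorem is the converse
\begin{equation}\label{eq:lower}
\CM(cL^{11}\epsilon)\leq cL\,\CN(\epsilon),
\end{equation}
which holds when at least one of $\alpha$ and $\beta$ is arithmetic. We refer to \eqref{eq:upper} and \eqref{eq:lower} together as the {\it resonance formula}. It needs no genericity or Diophantine hypothesis on the other measure, and it covers all information-lossless transducers, however they are decoded.

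Since $d\leq4$, \eqref{eq:upper} gives $\D_N=O(N^{-2}\log^6N)$ for every pair, and \eqref{eq:lower} shows that no larger exponent holds uniformly. For individual pairs the rate can be delicate. For conversion between uniform binary and ternary digits, $\D_N=N^{-3+o(1)}$ holds if and only if $\log_23$ has irrationality exponent $2$.

Our third main theorem concerns typical measures. For almost every pair of measures on $k$ and $l$ letters,
\begin{equation}\label{eq:typical}
N^{-2-\frac{2\min(k,l)}{\max(k,l)+1}-o(1)}\leq\D_N\leq N^{-2-\frac{2}{k+l}+o(1)} .
\end{equation}
We do not know the exact exponent here. When one measure is arithmetic and the other is typical, the resonance formula supplies it. For instance, matching fair bits to a typical biased coin leaves the divergence $N^{-8/3+o(1)}$.

Several ingredients have precedents. Our transducers are decoded from right to left, as in Duda's codes \cite{Duda}. They are assembled from integer solutions of linear inequalities, in the spirit of Karp \cite{Karp} and of state splitting \cite{ACH}. (Marcus and Roth \cite{MR} bound the number of states of fixed-rate encoders by such solutions.) The potential in our lower bound is a discounted form of the finite-state Kraft inequalities of \cite{ZL,Merhav}. The arithmetic of log-probabilities is known to govern the redundancy of block codes \cite{Szp} and of Khodak's variable-length codes \cite{BDS}.

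Section \ref{se:2} gives the definitions and proves \eqref{eq:div}. Sections \ref{se:3} and \ref{se:4} prove \eqref{eq:upper} and \eqref{eq:lower}, and section \ref{se:5} derives the rates. Three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{se:2}

\subsection{Notation and setting}

The input alphabet is $\Sigma=\{0,\dots,k-1\}$ and the output alphabet is $\Gamma=\{0,\dots,l-1\}$, with $k,l\geq2$. They carry probability measures $\alpha$ and $\beta$, which are {\em positive} on every letter and are extended to strings by multiplication. Logarithms are to base $2$, and $\I_\alpha(w)=\log(1/\alpha(w))$. The {\em cost vectors} are $\bx=(\I_\alpha(a))_{a\in\Sigma}$ and $\by=(\I_\beta(b))_{b\in\Gamma}$, so $\CH(\alpha)=\alpha\cdot\bx$. A measure is {\em arithmetic}, with {\em period} $h>0$, if its letter costs lie in $h\Z$.

The empty string is $\lambda$, and $w[0..i-1]$ is the prefix of $w$ of length $i$. We put $\TT=\R/\Z$ and $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $\Z$.

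Unless stated otherwise, implied constants and the positive constants $c,c_1,c_2,\dots$ depend only on a lower bound for the letter probabilities and, under an arithmetic hypothesis, on the period. The value of $c$ may change between occurrences. The number $\epsilon>0$ is always below a threshold with the same dependence, and $L=\log(1/\epsilon)$.

\subsection{Transducers, divergence, and dimension}

\begin{definition}
A {\em finite-state transducer} is a tuple $C=(Q,\delta,q_0,\nu)$ with a finite state set $Q$, a transition function $\delta:Q\times\Sigma\to Q$, an initial state $q_0$, and an output function $\nu:Q\times\Sigma\to\Gamma^*$. Reading $w$ from the state $q$, it reaches the state $\delta(q,w)$ and emits the string $C_q(w)$. We write $C(w)=C_{q_0}(w)$. The transducer is {\em information-lossless} (an {\em ILFST}) if $w\mapsto(C(w),\delta(q_0,w))$ is injective.
\end{definition}

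Injectivity passes from $q_0$ to every reachable state, which gives the following.

\begin{observation}\label{ob:N}
If $q$ is a reachable state of an $N$-state ILFST, then each $y\in\Gamma^*$ equals $C_q(w)$ for at most $N$ strings $w$.
\end{observation}

\begin{definition}
The {\em divergence left by} an ILFST $C$ is
\[
\D_C=\D_C(\alpha\|\beta)=\lim_{n\to\infty}\frac1n\sum_{w\in\Sigma^n}\alpha(w)\big(\I_\beta(C(w))-\I_\alpha(w)\big).
\]
\end{definition}

The limit exists because the states form a finite Markov chain. Observation \ref{ob:N} shows that $\sum_{w\in\Sigma^n}\beta(C(w))$ grows at most linearly in $n$, so $\D_C\geq0$ by Jensen's inequality. If $C$ is strongly connected, with stationary distribution $\pi$, then
\begin{equation}\label{eq:stat}
\CH(\alpha)+\D_C=\sum_{q,a}\pi(q)\alpha(a)\I_\beta(\nu(q,a)).
\end{equation}
In general $\D_C$ is an average of the corresponding values for the reachable closed components of $C$, each of which is an ILFST. The least value $\D_N$ of $\D_C$ over ILFSTs with at most $N$ states is therefore attained by a strongly connected one. We put $\CN(\epsilon)=\min\{N\mid\D_N\leq\epsilon\}$.

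The next proposition is the only place where computability is needed.

\begin{proposition}
If $\alpha$ and $\beta$ are computable, $C$ is a strongly connected ILFST, and $R$ is $\alpha$-random in the sense of Martin-L\"of, then \eqref{eq:div} holds.
\end{proposition}

\begin{proof}
Let $w$ run through the prefixes of $R$. Then $\K(w)=\CH(\alpha)|w|+o(|w|)$ \cite{DISS,AHLM}. Since $w$ can be recovered from $C(w)$ and one state, $\K(C(w))=\K(w)+O(1)$. By the Chernoff bound for finite Markov chains and the effective Borel-Cantelli lemma, $R$ takes each transition with its stationary frequency. Thus $\I_\beta(C(w))=(\CH(\alpha)+\D_C)|w|+o(|w|)$. The strings $C(w)$ grow by bounded steps, so \eqref{eq:char} gives the result.
\end{proof}

\subsection{Resonance}

Put $d_\alpha(t)=|1-\phi_\alpha(t)|$, so that $d=d_\alpha+d_\beta$. Since $d\leq4$, we have $\CM(\epsilon)\leq2\epsilon^{-1/2}$.

\begin{lemma}\label{lm:res}
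For all real $t$,
\[
d_\alpha(t)\asymp\min\{\,|\alpha\cdot\xi|+|\xi|^2 \mid \xi\in\Z^k-t\bx\,\}.
\]
In particular, $d(jt)=O(j^2d(t))$ for all positive integers $j$.
\end{lemma}

\begin{proof}
For each such $\xi$ we have $\phi_\alpha(t)=\sum_a\alpha(a)e(-\xi_a)=1-2\pi i\,\alpha\cdot\xi+O(|\xi|^2)$. This gives the upper bound on $d_\alpha(t)$. If all $|\xi_a|\leq\frac12$, then $1-\mathrm{Re}\,\phi_\alpha(t)\geq8\sum_a\alpha(a)\xi_a^2$. Hence $|\xi|^2=O(d_\alpha(t))$, and the same expansion gives $|\alpha\cdot\xi|=O(d_\alpha(t))$. For the last assertion, replace $\xi$ by $j\xi$.
\end{proof}

\section{From resonances to transducers}\label{se:3}

This section proves \eqref{eq:upper}. We group the letters on each side into a few words whose costs can be rounded, at small loss, to multiples of $1/t$. We then match the two rounded systems by an exact count.

The first lemma is proved in the appendix. Its constants may depend on $c_0$.

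\begin{lemma}[rounding lemma]\label{lm:round}
For each constant $c_0$ there is a constant $t_0$ with the following property. Suppose that $t_0\leq t\leq\epsilon^{-1/2}$, that $d_\alpha(t)\leq c_0\epsilon t^2$, and that $1-3\epsilon\leq\tau\leq1$. Then there are $n=O(L)$ and positive integers $\ell(w)=O(tL)$, indexed by the complete prefix code
\[
W=\{0^ia\mid0\leq i<n,\ a\neq0\}\cup\{0^n\},
\]
such that the numbers $\tilde\alpha(w)=2^{-\ell(w)/t}$ satisfy
\begin{gather}
\tau\leq\sum_{w\in W}\tilde\alpha(w)\leq\tau+\epsilon,\label{eq:r1}\\
\alpha(w)/2\leq\tilde\alpha(w)\leq\min\{2\alpha(w),1-c\},\label{eq:r2}\\
\sum_{w\in W}\frac{(\tilde\alpha(w)-\alpha(w))^2}{\alpha(w)}=O(\epsilon).\label{eq:r3}
\end{gather}
\end{lemma}

The second lemma will tell us how many states to place at each level of cost.

\begin{lemma}\label{lm:count}
Let the elements of two finite sets $W$ and $U$ have weights $\ell\in\{1,\dots,\ell^*\}$. Let $\rho\geq2^{1/t}$ satisfy
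\[
\sum_{u\in U}\rho^{-\ell(u)}=1,\qquad\sum_{w\in W}\rho^{-\ell(w)}\leq1-\epsilon .
\]
For functions on $\Z$, define $Af(p)=\sum_{w}f(p-\ell(w))$ and $Bf(p)=\sum_{u}f(p-\ell(u))$. Then there are $f,g:\Z\to\N$, both zero on the negative integers, such that
\begin{equation}\label{eq:balance}
f+Bg=g+Af
\end{equation}
and $1\leq\sum_pf(p)\leq|U|(\ell^*+tL+2)$.
\end{lemma}

\begin{proof}
Let $p^*=\ell^*+\lceil tL\rceil$. Define $F(p)=\lfloor\rho^p\rfloor$ for $p\leq p^*$, and $F(p)=BF(p)$ for $p>p^*$. By induction, $F(p)\leq\rho^p$ for all $p$. For $p>p^*-\ell^*$ we have $\rho^p\geq1/\epsilon$, and the same induction gives $F(p)\geq(1-\epsilon)\rho^p$.

Put $f=F-BF$ and $g=F-AF$. If $p\leq p^*$, then $AF(p)$ and $BF(p)$ are integers not exceeding $\rho^p$, so $f(p),g(p)\geq0$. Moreover $BF(p)>\rho^p-|U|$, so $f(p)<|U|$. If $p>p^*$, then $f(p)=0$ and $AF(p)\leq(1-\epsilon)\rho^p\leq F(p)$. Also $f(0)=1$. Finally, $A$ and $B$ commute, so both sides of \eqref{eq:balance} equal $F-ABF$.
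\end{proof}

We can now prove our first main theorem.

\begin{theorem}[resonance formula, upper bound]\label{th:upper}
For all positive probability measures $\alpha$ and $\beta$ and all small $\epsilon$,
\[
\CN(c\epsilon)\leq cL^3\CM(\epsilon).
\]
\end{theorem}

\begin{proof}
Start with $t=\CM(\epsilon)$. If $t>\epsilon^{-1/2}$, replace it by $\epsilon^{-1/2}$. If $t<t_0$, replace it by an integer multiple in $[t_0,2t_0]$. By Lemma \ref{lm:res}, we then have $d(t)\leq c_0\epsilon t^2$ with $c_0$ independent of $t_0$, and $t=O(\CM(\epsilon))$.

Apply Lemma \ref{lm:round} to $\alpha$ with $\tau=1-3\epsilon$, obtaining $W$ and $\tilde\alpha$. Apply it to $\beta$ with $\tau=1$ and reverse the words, obtaining a suffix code $U$ and $\tilde\beta$. Extend $\ell$ additively to $W^*$ and $U^*$. By \eqref{eq:r1}, the root $\rho$ of $\sum_u\rho^{-\ell(u)}=1$ meets the hypotheses of Lemma \ref{lm:count}. Let $f$ and $g$ be as in that lemma.

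\medskip\noindent{\em The transducer.}
Take a set $Q'$ with $f(p)$ elements of {\em level} $p$, for each $p$. A {\em slot} is a pair $(q,y)\in Q'\times U^*$, and a {\em request} is a pair $(q,w)\in Q'\times W$. The level of such a pair is the level of $q$ plus $\ell(y)$ or $\ell(w)$.

We treat $p=0,1,2,\dots$ in turn, and {\em split} $g(p)$ slots of level $p$ as follows. The available slots of level $p$ are the slots $(q,\lambda)$ of that level and the slots $(q,uy)$ for which $u\in U$ and $(q,y)$ was split at level $p-\ell(u)$. There are $f(p)+Bg(p)$ of these, and there are $Af(p)$ requests of level $p$. Assign the requests to distinct available slots. By \eqref{eq:balance}, exactly $g(p)$ available slots remain, and we split them.

The transducer $C$ starts at any element of $Q'$ and parses its input into words of $W$. If $(q,w)$ is assigned to $(q',y)$, then, on completing $w$ from $q$, it emits $y$ and moves to $q'$. Its states are pairs consisting of an element of $Q'$ and an unfinished word $0^i$. Since $|U|=O(L)$ and $\ell^*=O(tL)$, there are $O(tL^3)$ states.

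\medskip\noindent{\em Losslessness.}
An assigned slot is never split, and $U$ is a suffix code. For each $q'$, therefore, no string in an assigned slot $(q',y)$ is a suffix of another. The final state and the output thus determine the last request, and then the earlier requests in turn. Two different inputs with the same output and final state would have to differ by a nonempty initial segment in $W^*$ that returns to the initial state and emits nothing. But assignments preserve level, so such a segment $w$ emits a string $y$ with $\ell(y)=\ell(w)>0$. Hence $C$ is an ILFST.

\medskip\noindent{\em The divergence.}
Let $H=\sum_{w\in W}\alpha(w)\I_\alpha(w)=O(1)$. For $\frac12\leq s\leq2$ we have $-\ln s=1-s+O((s-1)^2)$. So \eqref{eq:r1}--\eqref{eq:r3} give
\begin{equation}\label{eq:meanl}
\sum_{w\in W}\alpha(w)\ell(w)/t\leq H+O(\epsilon).
\end{equation}
They also give $\sum_u\tilde\beta(u)^2/\beta(u)\leq1+O(\epsilon)$. Since $\tilde\beta(u)\leq1-c$, there is a constant $c'$ for which the numbers
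\[
\psi(u)=\tilde\beta(u)^{2+c'\epsilon}/\beta(u)
\]
have sum less than $1$. The multiplicative extension of $\psi$ then has a finite sum over $U^*$.

Let $X$ consist of $m$ independent words of $W$, each drawn according to $\alpha$, and let $Y=C(X)$. Below, $O_C(1)$ denotes a bound independent of $m$. Observation \ref{ob:N} gives $\E[\psi(Y)/\alpha(X)]=O_C(1)$. By Jensen's inequality,
\[
\E\big[\I_\beta(Y)-(2+c'\epsilon)\ell(Y)/t+\I_\alpha(X)\big]\leq O_C(1).
\]
Assignments preserve level, so $\ell(Y)=\ell(X)+O_C(1)$. Using \eqref{eq:meanl} and $\E\,\I_\alpha(X)=mH$, we obtain
\[
\E[\I_\beta(Y)-\I_\alpha(X)]\leq O(m\epsilon)+O_C(1).
\]
By the law of large numbers for $|X|$, the left side divided by $m$ tends to $\D_C\sum_w\alpha(w)|w|\geq\D_C$. Hence $\D_C=O(\epsilon)$.
\end{proof}

\section{From transducers to resonances}\label{se:4}

This section proves \eqref{eq:lower}. The state of an efficient transducer must track the difference between the cost written and the cost read. Modulo the period of an arithmetic measure, this difference is a walk on a circle, and we show that few states can track it only if it nearly resonates.

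Let $C$ be a strongly connected ILFST with $N\leq1/\epsilon$ states and $\D_C\leq\epsilon$. We run it in equilibrium. Thus $q_0$ now has the stationary distribution, the letters $a_0,a_1,\dots$ are independent of it and of each other with law $\alpha$, and
\[
q_{i+1}=\delta(q_i,a_i),\qquad u_i=\nu(q_i,a_i).
\]
The first two lemmas need no arithmetic hypothesis.

\begin{lemma}[tracking lemma]\label{lm:track}
There is a function $\theta:Q\to[0,cL]$ such that the variables
\[
Z_i=\I_\beta(u_0\cdots u_{i-1})-\I_\alpha(a_0\cdots a_{i-1})+\theta(q_0)-\theta(q_i)
\]
satisfy $\E|Z_1|=O(\sqrt\epsilon)$ and, for all $n\geq1$ and $0<s\leq1$,
\begin{equation}\label{eq:max}
\Pr\Big[\max_{i\leq n}|Z_i|>s\Big]=O\big(\sqrt{\epsilon n}/s\big).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
V(q)=\sum_{w\in\Sigma^*}2^{-\epsilon|w|}\beta(C_q(w)),\qquad\theta(q)=\log V(q).
\]
Choose $c'>0$ with $k^{c'}\max_b\beta(b)<1$, and group the terms by $j=|C_q(w)|$. Those with $|w|\leq c'j$ contribute at most $2(k^{c'}\max_b\beta(b))^j$. The others contribute at most $N2^{-\epsilon c'j}$, by Observation \ref{ob:N}. Hence $1\leq V(q)=O(N/\epsilon)$, which gives the range of $\theta$.

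We have
\[
V(q)=1+2^{-\epsilon}\sum_a\beta(\nu(q,a))V(\delta(q,a)).
\]
With $Z_i'=Z_i+\epsilon i$, this shows that $X_i=2^{-Z_i'}$ is a supermartingale with $X_0=1$. By stationarity, $\E Z_i'\leq2\epsilon i$. Therefore
\[
\E\big[2^{-Z_i'}-1+Z_i'\ln2\big]\leq2\epsilon i .
\]
The integrand is at least a constant times $\min\{|Z_i'|,|Z_i'|^2\}$, so $\E|Z_i'|=O(\sqrt{\epsilon i})$ for $i\leq1/\epsilon$. This proves the bound on $\E|Z_1|$. It also gives $\E|X_i-1|\leq2\E(1-X_i)^+=O(\sqrt{\epsilon i})$.

If $\epsilon n>s/2$, then \eqref{eq:max} is trivial. Otherwise $|Z_i|>s$ implies $|X_i-1|>s/4$ for $i\leq n$, and \eqref{eq:max} follows from Doob's maximal inequality for the supermartingale $X_i-1$.
\end{proof}

To treat the two sides together, let $\gamma$ be either $\alpha$ or $\beta$, and let $v_i$ be $a_i$ or $u_i$ accordingly. Let $\CE_n$ be the event that $\max_{i\leq n}|Z_i|\leq1$. A set of strings is {\em $p$-small} if its members of each single length have total $\gamma$-measure at most $p$.

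\begin{lemma}\label{lm:transfer}
There is a constant $c_1\geq1$ such that the following hold for $L^2\leq n\leq1/\epsilon$ and $v=v_0\cdots v_{n-1}$.
\begin{enumerate}
\item On $\CE_n$, we have $|v_i|\leq c_1L$ for all $i<n$, and $n/c_1\leq|v|\leq c_1n$.
\item The expectation of $|v_0|$ on the event $|v_0|\leq c_1L$ is at least $1/c_1$.
\item If each of the sets $Y_q$, for $q\in Q$, is $p$-small, then $\Pr[\CE_n\text{ and }v\in Y_{q_0}]\leq\epsilon^{-c_1}p$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three are immediate for $\gamma=\alpha$, so let $\gamma=\beta$. Part 1 follows from the definition of $Z_i$ and the bound $\theta=O(L)$, since cost is comparable to length.

By \eqref{eq:stat}, $\E|u_0|$ is bounded below by a constant. If $c_1$ is large and $|u_0|>c_1L$, then $|u_0|=O(|Z_1|)$. This event contributes $O(\sqrt\epsilon)$ to the expectation, which proves part 2.

For part 3, fix $q_0$. On $\CE_n$, an input $w\in\Sigma^n$ with output $y$ satisfies $\alpha(w)\leq\epsilon^{-O(1)}\beta(y)$. Each $y$ comes from at most $N\leq1/\epsilon$ inputs, and $y$ has one of $O(1/\epsilon)$ lengths. Now sum over $y\in Y_{q_0}$.
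\end{proof}

The state may be correlated with the future output. Part 3 lets us disregard this, provided that our estimates for independent letters fail with polynomially small probability. The next lemma, proved in the appendix, is such an estimate.

Let $z$ map the alphabet of $\gamma$ to $\TT$, and extend it additively to strings. For an integer $m$ and a function $g$ on $\TT$, put
\[
\hat\gamma(m)=\sum_b\gamma(b)e(mz(b)),\qquad S_g(x,y)=\sum_{i<|y|}g\big(x+z(y[0..i-1])\big).
\]

\begin{lemma}\label{lm:mix}
For each constant $c_2\geq1$ there is a constant $c_3\geq1$ with the following property. Let $T\geq\frac12$, and let $g$ be a real trigonometric polynomial of degree at most $\epsilon^{-2}$ such that $|g|\leq6$ and $|1-\hat\gamma(m)|\geq1/T$ at every frequency $m$ of $g$. Let $n=\lceil c_3TL^5\rceil$. Then, for every $x\in\TT$, the set
\[
\big\{\,y \;\big|\; |y|\leq c_2n\text{ and }|S_g(x,y)|>n/(c_2L)\,\big\}
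\]
is $\epsilon^{c_2}$-small.
\end{lemma}

This brings us to our second main theorem.

\begin{theorem}[resonance formula, lower bound]\label{th:lower}
If $\alpha$ and $\beta$ are positive probability measures and at least one of them is arithmetic, then, for all small $\epsilon$,
\[
\CM(cL^{11}\epsilon)\leq cL\,\CN(\epsilon).
\]
\end{theorem}

\begin{proof}
Let $N=\CN(\epsilon)$. Since $\CM(\epsilon)\leq2\epsilon^{-1/2}$, we may assume that $N\leq1/\epsilon$. Let $C$ be as above, let $h\leq1$ be a period of the arithmetic measure, and let $\gamma$ be the other measure. Working modulo $1$, put $\vartheta=\theta/h$, and put $z=-\I_\alpha/h$ if $\gamma=\alpha$ and $z=\I_\beta/h$ if $\gamma=\beta$. Then
\begin{equation}\label{eq:circle}
\vartheta(q_i)=\vartheta(q_0)+z(v_0\cdots v_{i-1})-Z_i/h\quad\text{in }\TT,
\end{equation}
and $d(m/h)=|1-\hat\gamma(m)|$ for all integers $m$. It thus suffices to find $m$ with
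\begin{equation}\label{eq:goal}
1\leq m=O(NL),\qquad|1-\hat\gamma(m)|=O(\epsilon L^{11}m^2).
\end{equation}

\medskip\noindent{\em A test function.}
Define a measure $\omega$ on $\TT$ by
\[
\int g\,d\omega=\E\big[\mathbf 1_{|v_0|\leq c_1L}\,S_g(\vartheta(q_0),v_0)\big].
\]
Its mass is at least $1/c_1$, and its support has at most $N'=\lceil c_1kNL\rceil$ points. Let $F_j$ be the Fej\'er kernel with Fourier coefficients $(1-|m|/j)^+$. Convolve the indicator of the $1/(8N')$-neighborhood of the support with $F_{16N'}$. The result takes values in $[0,1]$, has mean at most $\frac14$, and is at least $\frac34$ on the support. Subtracting its mean gives a trigonometric polynomial $G$ of degree less than $16N'$, with mean zero, such that $|G|\leq1$ and $\int G\,d\omega\geq1/(2c_1)$.

Let $V_j=2F_{2^{j+1}}-F_{2^j}$. Then $G$ is the sum of $G*V_0$ and $O(L)$ terms $G*(V_j-V_{j-1})$. So there are a constant $c_2\geq c_1+1$ and one summand $g$ such that
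\begin{equation}\label{eq:test}
|g|\leq6,\qquad\int g\,d\omega\geq\frac3{c_2L}.
\end{equation}
The frequencies of $g$ satisfy $M/4\leq|m|\leq M$, for some $M$ with $2\leq M=O(NL)$. By Bernstein's inequality, $g$ has Lipschitz constant $O(M)$.

Let $1/T$ be the least value of $|1-\hat\gamma(m)|$ in this range of $m$. If it is zero, we have \eqref{eq:goal}. Otherwise let $n=\lceil c_3TL^5\rceil$. If $n>1/\epsilon$, then $1/T=O(\epsilon L^5)$, and again we have \eqref{eq:goal}. So assume that $n\leq1/\epsilon$.

\medskip\noindent{\em Two estimates of one sum.}
Let
\[
S=\sum_{i<n}\mathbf 1_{|v_i|\leq c_1L}\,S_g(\vartheta(q_i),v_i).
\]
Then $|S|\leq6c_1Ln$. By stationarity and \eqref{eq:test}, $\E S\geq3n/(c_2L)$.

Now let $s=c_4/(ML)$ with $c_4$ small, and suppose that $\max_{i\leq n}|Z_i|\leq s$. All the indicators in $S$ then equal $1$, and $v=v_0\cdots v_{n-1}$ has length at most $c_1n$. By \eqref{eq:circle},
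\[
|S-S_g(\vartheta(q_0),v)|=O(Msn)\leq n/(c_2L).
\]
By Lemmas \ref{lm:transfer} and \ref{lm:mix}, outside a further event of probability at most $\epsilon$, we also have $|S_g(\vartheta(q_0),v)|\leq n/(c_2L)$. Hence \eqref{eq:max} gives
\[
\frac{3n}{c_2L}\leq\E S\leq\frac{2n}{c_2L}+6c_1Ln\big(\epsilon+O(ML\sqrt{\epsilon n})\big).
\]
It follows that $\epsilon nM^2\geq cL^{-6}$. Since $n=O(TL^5)$, this says that $1/T=O(\epsilon L^{11}M^2)$, which is \eqref{eq:goal}.
\end{proof}

The arithmetic hypothesis cannot simply be deleted. Let $\alpha=\beta$ be the measure on two letters whose costs are in the ratio $\sqrt2$. The identity transducer gives $\CN(\epsilon)=1$. But Lemma \ref{lm:res} gives $d(t)\geq ct^{-2}$ for $t\geq1$, so $\CM(\epsilon)\geq c\epsilon^{-1/4}$.

\section{Rates of convergence}\label{se:5}

This section turns the preceding theorems into rates. We begin with the worst case.

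\begin{theorem}\label{th:worst}
For all positive $\alpha$ and $\beta$, we have $\D_N=O(N^{-2}\log^6N)$. If $\alpha$ is uniform on two letters, then for each large $N$ there is a measure $\beta$ on two letters, with probabilities in $[\frac13,\frac23]$, such that $\D_N\geq cN^{-2}\log^{-13}N$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{th:upper} and $\CM(\epsilon)\leq2\epsilon^{-1/2}$.

For the second, let $\beta=(\frac12+\zeta,\frac12-\zeta)$ with $\zeta=c'/(N\log N)$. Its letter costs differ by an amount of order $\zeta$, so Lemma \ref{lm:res} gives $d(t)\geq c\zeta^2t^2$ for $1\leq t\leq c/\zeta$. Suppose that $\D_N\leq\epsilon=c''N^{-2}\log^{-13}N$. If $c'$ is small, then Theorem \ref{th:lower} supplies a $t$ in this range with $d(t)=O(\epsilon L^{11}t^2)$. Thus $\zeta^2=O(\epsilon L^{11})$, which fails for large $N$ if $c''$ is small.
\end{proof}

We next consider changes of radix. The {\em irrationality exponent} $\iota(\kappa)\geq2$ of an irrational number $\kappa$ is the supremum of those $s$ for which $\|m\kappa\|\leq m^{1-s}$ has infinitely many solutions in positive integers $m$.

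\begin{theorem}\label{th:radix}
If $\alpha$ and $\beta$ are uniform and $\kappa=\log l/\log k$ is irrational, then
\[
\limsup_{N\to\infty}\frac{\log(1/\D_N)}{\log N}=1+\iota(\kappa).
\]
Moreover, $\D_N=N^{-3+o(1)}$ if and only if $\iota(\kappa)=2$.
\end{theorem}

\begin{proof}
Here $d(t)\asymp\|t\log k\|+\|t\log l\|$. So $d(m/\log k)=O(\|m\kappa\|)$, and $\|m\kappa\|=O(d(t))$ when $m$ is the integer nearest to $t\log k$.

Fix $s>1$. If $\|m\kappa\|\leq m^{1-s}$, then Theorem \ref{th:upper} gives $\D_N=O(m^{-1-s})$ with $N=m^{1+o(1)}$. Conversely, suppose that $\D_N\leq N^{-1-s}$ for infinitely many $N$. Theorem \ref{th:lower} gives $1\leq m\leq N^{1+o(1)}$ with $\|m\kappa\|\leq N^{-1-s+o(1)}m^2$. These $m$ tend to infinity, since $\kappa$ is irrational, and they satisfy $\|m\kappa\|\leq m^{1-s+o(1)}$. This proves the displayed formula.

By Dirichlet's theorem, each $M$ admits an $m\leq M$ with $\|m\kappa\|\leq1/M$. If $\iota(\kappa)=2$, then $m=M^{1-o(1)}$, and Theorem \ref{th:upper} gives $\D_N\leq N^{-3+o(1)}$. Together with the displayed formula, this proves the last assertion.
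\end{proof}

We turn to typical measures, in the sense of Lebesgue measure on the simplex. There are two settings. In the first, both measures vary, $\bz=(\bx,\by)$, and $r=k+l$. In the second, one measure is fixed and arithmetic, with largest period $h$, and the other varies. We then replace the cost vector of the fixed measure in $\bz$ by the single coordinate $h$, with weight $1$, so that $\bz$ has $r=k+1$ or $r=l+1$ coordinates.

The contribution of an arithmetic measure to $d(t)$ is of order $\|th\|$, since its $1-\phi$ is periodic and has simple zeros exactly where $th\in\Z$. In both settings, therefore, Lemma \ref{lm:res} gives
\begin{equation}\label{eq:dz}
d(t)\asymp\min\{\,|\alpha\cdot\xi'|+|\beta\cdot\xi''|+|\xi|^2\mid\xi=(\xi',\xi'')\in\Z^r-t\bz\,\}.
\end{equation}
Define the convex body
\[
\CK_T=\big\{\,t\bz+\xi\;\big|\;|t|\leq T^{r/2},\ |\alpha\cdot\xi'|\leq T^{-1},\ |\beta\cdot\xi''|\leq T^{-1},\ |\xi|\leq T^{-1/2}\,\big\}.
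\]
The appendix deduces the following lemma from known counts of rational points near hypersurfaces.

\begin{lemma}\label{lm:dio}
In either setting, almost every choice of the varying measures has the following properties.
\begin{enumerate}
\item $\CM(\epsilon)=\epsilon^{-r/(2r+2)+o(1)}$.
\item For every $\eta>0$ and all large $T$, the body $T^\eta\CK_T$ contains $r$ linearly independent integer vectors.
\end{enumerate}
\end{lemma}

Our third main theorem follows.

\begin{theorem}[rates for typical measures]\label{th:typical}
\mbox{}
\begin{enumerate}
\item Fix one of $\alpha$ and $\beta$ to be arithmetic. For almost every choice of the other, on an alphabet of $m$ letters, $\D_N=N^{-2-2/(m+1)+o(1)}$.
\item Almost every pair $(\alpha,\beta)$ satisfies \eqref{eq:typical}.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\D_N$ is monotone, part 1 and the upper bound in part 2 follow from Lemma \ref{lm:dio} and Theorems \ref{th:upper} and \ref{th:lower}. For the lower bound in part 2, let $r=k+l$ and $m=\max(k,l)$, and let $\gamma$ be a measure of the pair with $m$ letters. Define $T$ by $\epsilon=T^{-r-1}$. We must show that $N=\CN(\epsilon)$ is at least $T^{(m+1)/2-o(1)}$. We may assume that $N\leq1/\epsilon$ and use the notation of section \ref{se:4}.

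Fix a small $\eta>0$ and a positive integer $J$. Implied constants may now depend on these, but $c_1$ does not. Put $T_1=\lfloor T^{1-4\eta}\rfloor$ and $n=\lceil3c_1JT_1\rceil$. Write $\#y$ for the vector of letter counts of a string $y$. Call a run of $n$ steps {\em good} if the following hold, for a large constant $c'$.
\begin{itemize}
\item $\max_{i\leq n}|Z_i|\leq c'\sqrt{\epsilon n}$.
\item Every prefix $w$ of the input has $\big|\#w-|w|\alpha\big|\leq c'\sqrt{nL}$.
\item Every prefix $y$ of the output has $\big|\#y-|y|\beta\big|\leq c'\sqrt{nL}$.
\end{itemize}
By \eqref{eq:max}, Hoeffding's inequality, and Lemma \ref{lm:transfer}, a run is good with probability at least $\frac12$.

Consider initial segments of two good runs that have the same first state and the same last state. Let them have inputs $w,w'$ and outputs $y,y'$, and put $\bm=(\#w-\#w',\#y'-\#y)\in\Z^r$. Subtracting their values of $Z$ gives
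\[
|\bm\cdot\bz|=O(\sqrt{\epsilon n})=O(T^{-r/2-2\eta}).
\]
Also $\bm=(s\alpha,s'\beta)+O(\sqrt{nL})$, with $s,s'=O(n)$. Hence every $\bp\in T^\eta\CK_T$ satisfies
\[
|\bm\cdot\bp|=T^\eta\,O\big(T^{-2\eta}+n/T+\sqrt{nL/T}\big)=o(1).
\]
For large $T$, part 2 of Lemma \ref{lm:dio} now forces $\bm=0$. In a good run, then, $q_0$ and $q_i$ determine $\#(v_0\cdots v_{i-1})$.

Independently of the run, choose $J$ independent lengths uniformly from $\{T_1+1,\dots,2T_1\}$. Cut consecutive segments of these lengths from the start of $v=v_0\cdots v_{n-1}$. In a good run $|v|\geq3JT_1$, so the letter after each cut lies in some $v_i$. Label the cut by $q_i$, $a_i$, and the position of that letter in $v_i$. There are $O(NL)$ possible labels. By the preceding paragraph, $q_0$ and the $J$ labels determine the count vectors of all $J$ segments. In good runs, these vectors thus take $O((NL)^{J+1})$ joint values.

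A given joint value fixes the $J$ lengths, which are chosen with probability $T_1^{-J}$. By the standard bound on multinomial probabilities, the strings whose segments have the given counts form an $O(T_1^{-J(m-1)/2})$-small set. Lemma \ref{lm:transfer} therefore yields
\[
\tfrac12\leq O\big((NL)^{J+1}\,\epsilon^{-c_1}\,T_1^{-J(m+1)/2}\big),
\]
and so
\[
\liminf_{\epsilon\to0}\frac{\log\CN(\epsilon)}{\log T}\geq\frac{J(1-4\eta)(m+1)/2-c_1(r+1)}{J+1}.
\]
Let $J\to\infty$ and $\eta\to0$.
\end{proof}

\appendix
\section{Appendix -- Proofs of the Technical Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{lm:round}}]
By Lemma \ref{lm:res}, there are integers $p_a$ such that $\xi_a=p_a-t\I_\alpha(a)$ satisfies $|\alpha\cdot\xi|+|\xi|^2=O(\epsilon t^2)$. Put
\[
\alpha_0(a)=2^{-p_a/t}=\alpha(a)2^{-\xi_a/t},
\]
and extend $\alpha_0$ multiplicatively. Let $n$ be least with $\alpha(0)^{n-1}\leq\epsilon$. Since $|\xi_a|/t=O(\sqrt\epsilon)$ and $n=O(L)$,
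\begin{equation}\label{eq:a0}
\alpha_0(w)/\alpha(w)=1+O(|w|\sqrt\epsilon)\qquad(w\in W).
\end{equation}
Taylor expansion gives $\sum_a\alpha_0(a)=1+O(\epsilon t)$. Hence
\[
\sum_{w\in W}\alpha_0(w)=1+\Big(\sum_a\alpha_0(a)-1\Big)\sum_{i<n}\alpha_0(0)^i=1+O(\epsilon t).
\]

We correct this sum on rare words. Let $w_i=0^i1$, and let $j<n$ be least with $\alpha(0)^j\leq\epsilon t^2$. Then $\alpha(w_j)\asymp\epsilon t^2$. Put $r_j=\tau-\sum_w\alpha_0(w)$. For $i=j,\dots,n-1$, let $\tilde\alpha(w_i)$ be the least integer power of $2^{1/t}$ that is at least $\alpha_0(w_i)+r_i$, and put
\[
r_{i+1}=\alpha_0(w_i)+r_i-\tilde\alpha(w_i)\leq0 .
\]
On all other words of $W$, let $\tilde\alpha=\alpha_0$.

Choose a constant $c'\geq2/\alpha(0)$, independent of $t_0$, such that $|r_j|\leq c'\alpha(w_j)/t$. Take $t_0\geq4c'$. If $|r_i|\leq c'\alpha(w_i)/t$, then $\alpha_0(w_i)+r_i$ lies between $\frac12\alpha(w_i)$ and $\frac32\alpha(w_i)$. The next step is then well defined, and
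\[
|r_{i+1}|\leq\tfrac32(2^{1/t}-1)\alpha(w_i)\leq\tfrac3{2t}\alpha(w_i)\leq c'\alpha(w_{i+1})/t .
\]
By induction these bounds hold throughout, and $|r_n|\leq\epsilon$. The sum telescopes to $\sum_w\tilde\alpha(w)=\tau-r_n$, which is \eqref{eq:r1}.

Each corrected word has $|\tilde\alpha(w_i)-\alpha_0(w_i)|=O(\alpha(w_i)/t)$. With \eqref{eq:a0}, this puts every ratio $\tilde\alpha(w)/\alpha(w)$ as close to $1$ as we wish, once $t_0$ is large and $\epsilon$ is small. We obtain \eqref{eq:r2}, and hence $1\leq\ell(w)=O(tL)$. Finally, the sum in \eqref{eq:r3} is
\[
O\Big(\epsilon\sum_{w\in W}\alpha(w)|w|^2+t^{-2}\sum_{i\geq j}\alpha(w_i)\Big)=O(\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:mix}}]
Let $Pg(x)=\sum_b\gamma(b)g(x+z(b))$, and let $R=(I+2T(I-P))^{-1}$. This is a geometric average of the powers of $P$, so it does not increase the supremum norm. Since $\mathrm{Re}(1-\hat\gamma(m))\geq0$, it multiplies each Fourier coefficient of $g$ by a factor of modulus at most $\frac12$. For $j=\lceil5L\rceil$, therefore, $|R^jg|\leq\epsilon$.

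Since $I-R=2T(I-P)R$, we can write $g=(I-P)\Phi+R^jg$, where $\Phi=2T\sum_{i=1}^jR^ig=O(TL)$. For every positive integer $n_0$, it follows that
\[
\Big|\sum_{i<n_0}P^ig\Big|\leq O(TL)+\epsilon n_0 .
\]
Choose $n_0=\lceil c'TL^2\rceil$, with $c'$ so large that this is at most $n_0/(4c_2^2L)$.

Let $y$ be drawn according to $\gamma$, with a fixed length of at most $c_2n$. Divide the terms of $S_g(x,y)$ into consecutive blocks of length $n_0$. There are at most $c_2n/n_0$ complete blocks. Their conditional expectations, each given the letters of the earlier blocks, total at most $n/(4c_2L)$ in absolute value. The incomplete block contributes at most $6n_0\leq n/(4c_2L)$. What remains is a martingale with increments at most $12n_0$. By Azuma's inequality, its absolute value exceeds $n/(2c_2L)$ with probability at most
\[
2\exp\Big(-\frac{n}{1152\,c_2^3\,n_0L^2}\Big).
\]
This is at most $\epsilon^{c_2}$ when $c_3$ is large.
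\end{proof}

The last proof uses the following count, due to Vaughan and Velani for $s=2$ and to Huang for $s\geq3$.

\begin{theorem}[{\cite{VV}, \cite[Theorem 1]{Huang}}]\label{th:huang}
Let $\mathcal S\subset\R^s$ be a compact piece of a smooth hypersurface with nowhere vanishing Gaussian curvature, and let $\eta>0$. For $M\geq1$ and $0<\sigma<\frac12$, the number of pairs $(\bp,q)\in\Z^s\times\Z$ with $1\leq q\leq M$ and $\mathrm{dist}(\bp/q,\mathcal S)\leq\sigma/q$ is $O_{\mathcal S,\eta}(\sigma M^s+M^{s-1+\eta})$.
\end{theorem}

\begin{proof}[{\bf Proof of Lemma \ref{lm:dio}}]
By symmetry, assume that $\alpha$ varies. Note that $r\geq3$. We first show that, almost everywhere, each $\eta>0$ admits a constant $c_\eta>0$, depending on the measures, such that
\begin{equation}\label{eq:bad}
d(t)\geq c_\eta t^{-2/r-\eta}\qquad\text{for all }t\geq1 .
\end{equation}

For $\bp'$ in the positive orthant of $\R^k$, define $\tau_1(\bp')$ by $\sum_a2^{-p'_a/\tau_1}=1$. This function is homogeneous of degree $1$, and its gradient at $\bx$ is $\alpha/\CH(\alpha)$. Its level set $\sum_a2^{-p'_a}=1$ has a definite second fundamental form, so the kernel of its Hessian is exactly the radial line. Define $\tau_2$ on $\R^l$ in the same way if $\beta$ varies, and by $\tau_2(p)=p/h$ if $\beta$ is fixed.

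The rays through the vectors $\bz$ form the cone $F=0$, where $F(\bp',\bp'')=\tau_1(\bp')-\tau_2(\bp'')$. At $\bz=(\bz',\bz'')$, the kernel of the Hessian of $F$ is spanned by $(\bz',0)$ and $(0,\bz'')$. The tangent hyperplane does not contain $(\bz',0)$, so it spans $\R^r$ together with this kernel. The Hessian restricted to the tangent hyperplane is thus degenerate only along their intersection, which is $\R\bz$. Hence the slice of the cone on which the last coordinate is $1$ is a hypersurface in $\R^{r-1}$ with nowhere vanishing Gaussian curvature. The varying measures parametrize this slice diffeomorphically.

Restrict the parameters to a small compact ball, and let $\eta$ be small. Let $M$ be a large power of $2$, and let $\sigma=M^{-2/r-\eta}$. Suppose that $d(t)\leq\sigma$ for some $t\in[M,2M]$. By \eqref{eq:dz}, there is an integer vector $\bp=t\bz+\xi$ with $|\xi|=O(\sqrt\sigma)$ and
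\[
F(\bp)=\nabla F(\bz)\cdot\xi+O(|\xi|^2/M)=O(\sigma).
\]
By Theorem \ref{th:huang}, there are $O(\sigma M^{r-1})$ such vectors $\bp$. Each confines the parameters to a set of measure $O((\sqrt\sigma/M)^{r-2})$. The total measure is $O(M\sigma^{r/2})=O(M^{-\eta r/2})$, which is summable over $M$. The Borel-Cantelli lemma now gives \eqref{eq:bad} for large $t$. It extends to all $t\geq1$ by continuity, because $d$ has a positive zero only when $\bz$ is proportional to an integer vector.

The volume of $\CK_T$ is bounded below independently of $T$. By Minkowski's first theorem, a bounded dilate of $\CK_T$ contains a nonzero integer vector $t\bz+\xi$. Here $|t|$ is bounded away from $0$ for large $T$. Passing to a bounded integer multiple, we obtain $1\leq t=O(T^{r/2})$ with $d(t)=O(1/T)$. By \eqref{eq:bad}, $t\geq T^{r/2-o(1)}$, so $d(t)/t^2\leq T^{-r-1+o(1)}$. This is the upper bound in part 1. The lower bound is immediate from \eqref{eq:bad}.

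Finally, fix a small $\eta'>0$. A nonzero integer vector in $T^{-\eta'}\CK_T$ would similarly give $1\leq t=O(T^{r/2-\eta'})$ with $d(t)=O(1/T)$. For large $T$ this contradicts \eqref{eq:bad}. The first successive minimum of $\CK_T$ is therefore at least $T^{-\eta'}$. By Minkowski's second theorem, the last is $O(T^{(r-1)\eta'})$. This proves part 2.
\end{proof}

\end{document}
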